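# Worst-Case Limits of Acceleration by Nonnegative Consensus Weights in Distributed Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much consensus weights can accelerate the projection–consensus algorithms of Xiao, Liu and Hu, in which each agent stores only its own variable and those that enter its convex constraint. Let $\gamma$ be the linear regularity constant of the problem, and let $\Delta\ge3$ be the largest number of agents storing the same variable. Over all time-varying stochastic weights and all relaxation parameters in $[0,2]$, the best rate in the worst case over constraints and dimensions is $1-\frac{2\Delta}{\Delta-2}\gamma^2+o(\gamma^2)$ as $\gamma\to0$. This rate is approached by combining near-reflections with constant leave-one-out averaging. Weights therefore gain the factor $\Delta/(\Delta-2)$ over equal averaging, and the rate $1-\Theta(\gamma)$ known for linear equations when $\Delta=2$ is unattainable. The lower bound holds even if the weights are chosen with full knowledge of the constraints. For weights fixed in advance, it also holds with planar variables on suitable large networks of bounded degree.**

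***Index Terms*—Convex feasibility problem, distributed algorithm, consensus weights, convergence rate, lower bound, non-backtracking walk**

## I. Introduction

A convex feasibility problem asks for a point satisfying finitely many closed convex constraints. When the constraints belong to different agents of a network, it can be solved by alternating local projections with averaging [2]. Xiao, Liu and Hu [1] adapted this scheme to sparse couplings. Each variable is copied only to the agents whose constraints involve it, and its owner mixes the copies with a doubly stochastic matrix of its own choice. They suggest that this freedom can speed up convergence, and they report an example in which matrices with very small diagonal entries clearly outperform equal weights. This raises two questions: which weights are best, and how much can they gain?

Sharp rates for projection methods are known mainly for subspaces. Equal-weight simultaneous projections are treated in [3]. For two subspaces whose Friedrichs angle has sine $\gamma$, the relaxation parameters were optimized in [4] and then by Fält and Giselsson [5], who improved the rate from $1-\gamma^2$ to $(1-\gamma)/(1+\gamma)$. Related two-block and two-subspace results appear in [6], [7]. For convex sets, global linear bounds under linear regularity are given in [8], and the subspace rates are recovered locally under an identification property in [9]. For unconstrained averaging, weights are optimized in [10], and the effect of suppressing backtracking in Markov chains is studied in [11], [12].

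These results leave the two questions open. The consensus step of [1] need not be a relaxed projection, and its matrices may be nonsymmetric and change at every round. In particular, an owner can exchange the copies of two agents, which is the reflection behind the acceleration in [5]. One might hope that a good sequence of exchanges gives the same acceleration on every network.

In this paper it is shown that this fails as soon as one variable is stored by three agents. Let $\Delta\ge3$ be the largest number of copies of a variable, and let $\gamma$ be the regularity constant defined in Section II. Three results are obtained.

1. For constant doubly stochastic weights that contract disagreement, the worst-case rate over convex problems is found to leading order as $\gamma\to0$. Under over-relaxation, the only optimal choice for a variable with $\Delta$ copies is to give each agent the average of the *other* agents' values.
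2. No time-varying stochastic weights and relaxations in $[0,2]$ have a worst-case rate better than $1-\frac{2\Delta}{\Delta-2}\gamma^2+O(\gamma^4)$, even when tuned to the instance. Here the dimensions are unrestricted. The bound matches the first result as the relaxation tends to 2.
3. For weights fixed before the constraints, the same leading coefficient is forced by sparse networks with two-dimensional variables.

The second result rests on Haagerup's positive definite function on a free product [13], in the concrete form due to Pytlik and Szwarc [14]. That construction is classical. To the author's knowledge, its use as a lower bound for projection algorithms is new.

Section II formulates the problem and Section III lists problem classes to which it applies. The results are stated in Section IV and proved in Section V. Section VI evaluates the weights used in [1], and Section VII concludes.

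*Notation:* $\mathcal I_m=\{1,\dots,m\}$, and $\mathbf 1$ is the all-ones vector. A matrix is stochastic if it is nonnegative with unit row sums, and doubly stochastic if its transpose is also stochastic. Norms are Euclidean. For a closed convex set $\mathcal A$, $P_{\mathcal A}$ is the projection onto it and $d_{\mathcal A}$ is the distance to it. The imaginary unit is $\jmath$.

## II. Problem Formulation

The setting is that of [1]. Agent $i\in\mathcal I_m$ owns a variable $x_i\in\mathbb R^{n_i}$. A directed *dependency graph* has an edge $(i,k)$ when the constraint of agent $k\ne i$ is allowed to involve $x_i$. A constraint may ignore some of its arguments.

Agent $i$ and its out-neighbors form the set $\mathcal H_i$ of *holders* of $x_i$. Put
$$h_i=|\mathcal H_i|,\qquad \Delta=\max_i h_i,$$
and suppose $\Delta\ge2$. Each $k\in\mathcal H_i$ keeps a copy $x_{ik}$ of $x_i$. The copies kept by agent $k$ form the vector $\mathbf x_k$, and its constraint is $\mathbf x_k\in\mathcal F_k$. For $\mathbf x=(\mathbf x_k)_{k\in\mathcal I_m}$, define
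$$\mathcal A_1=\mathcal F_1\times\dots\times\mathcal F_m,\qquad \mathcal A_2=\{\mathbf x: x_{ik}=x_{il}\ \ \forall i,\ \forall k,l\in\mathcal H_i\}.$$
The solution set is $\mathcal S=\mathcal A_1\cap\mathcal A_2$.

*Assumption 1 (Convexity and Feasibility):* Every $\mathcal F_k$ is closed and convex, and $\mathcal S\neq\emptyset$.

This assumption is in force throughout. Round $t$ consists of the two steps
$$\mathbf z_k^t=(1-\alpha_k^t)\mathbf x_k^t+\alpha_k^tP_{\mathcal F_k}(\mathbf x_k^t),\tag{1}$$
$$x_{ik}^{t+1}=\sum_{l\in\mathcal H_i}[W_i^t]_{kl}\,z_{il}^t .\tag{2}$$
A *schedule* is a sequence of parameters $\alpha_k^t\in[0,2]$ and stochastic matrices $W_i^t$. Idling corresponds to $\alpha_k^t=0$ or $W_i^t=I$. Thus all four algorithms of [1], under the assumptions made there, are schedules.

An *instance* consists of the dimensions $n_i$, the sets $\mathcal F_k$ and an initial point $\mathbf x^0\notin\mathcal S$. Its conditioning is measured by a form of bounded linear regularity [15].

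*Definition 1:* An instance is *$\gamma$-regular* if there is $\mathbf x^{\rm o}\in\mathcal S$ such that
$$d_{\mathcal A_1}(\mathbf u)\ge\gamma\, d_{\mathcal S}(\mathbf u)\tag{3}$$
for all $\mathbf u\in\mathcal A_2$ with $\|\mathbf u-\mathbf x^{\rm o}\|\le\|\mathbf x^0-\mathbf x^{\rm o}\|$.

On a given dependency graph, the *worst-case rate* of a schedule is
$$\rho(\gamma)=\limsup_{t\to\infty}\ \sup\left(\frac{d_{\mathcal S}(\mathbf x^t)}{d_{\mathcal S}(\mathbf x^0)}\right)^{1/t},$$
where the supremum is over all $\gamma$-regular instances. Let $\rho^*(\gamma)$ be the infimum of $\rho(\gamma)$ over all schedules, which may depend on $\gamma$.

*Problem 1 (Fastest Weights):* Determine $1-\rho^*(\gamma)$ to leading order as $\gamma\to0$, and find weights that approach it.

## III. Application Examples

### A. Linear Programs and Equations

If all $\mathcal F_k$ are polyhedra, Hoffman's bound [16] gives (3) on all of $\mathcal A_2$ for some $\gamma>0$. For linear equations with $\mathcal A_2\not\subset\mathcal A_1$, the best such $\gamma$ is the sine of the Friedrichs angle between $\mathcal A_1$ and $\mathcal A_2$.

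### B. Strictly Feasible Problems

Suppose $\mathcal A_1$ contains a ball of radius $R$ centered at a solution $\mathbf x^{\rm o}$. By [1, Lemma 3(a)], the instance is $\gamma$-regular with $\gamma=R/\|\mathbf x^0-\mathbf x^{\rm o}\|$. For this class, exponential convergence is proved in [1] with equal weights and unrelaxed projections. Theorem 1 below extends it to weighted and relaxed iterations.

## IV. Proposed Weights and Their Optimality

### A. Constant Weights

*Assumption 2 (Constant Mixing):* $\alpha_k^t=\alpha\in(0,2)$ and $W_i^t=W_i$ for all $i,k,t$. Each $W_i$ is doubly stochastic, and there is $\nu<1$ such that $\|W_iw\|\le\nu\|w\|$ whenever $w\perp\mathbf 1$.

The last condition holds for all doubly stochastic matrices with positive entries. Put $\sigma=\alpha-1$ and define
$$c(W,\alpha)=\alpha\min_{v\perp\mathbf 1,\ \|v\|=1}v^\top(I-W)(I+\sigma W)^{-1}v.\tag{4}$$
The *speed coefficient* of the schedule is $c=\min_{i:\,h_i\ge2}c(W_i,\alpha)$. If $W$ acts on $\mathbf 1^\perp$ as multiplication by $\lambda$, then
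$$c(W,\alpha)=\frac{\alpha(1-\lambda)}{1+\sigma\lambda}.\tag{5}$$
In particular, equal weights have $c=\alpha<2$.

*Theorem 1:* Suppose Assumption 2 holds.

(a) There are $C,\gamma_0>0$, depending only on $\alpha$ and $\nu$, such that on every $\gamma$-regular instance with $\gamma\le\gamma_0$ the iterates converge to some $\mathbf x^*\in\mathcal S$, and
$$\|\mathbf x^t-\mathbf x^*\|\le4\big(1-c\gamma^2+C\gamma^{7/3}\big)^t\,d_{\mathcal S}(\mathbf x^0).$$

(b) The coefficient is exact: $\rho(\gamma)=1-c\gamma^2+O(\gamma^{7/3})$ as $\gamma\to0$.

Each owner can therefore optimize its matrix separately. This leads to the following rule, which uses the same messages as the synchronous algorithms of [1].

**Algorithm 1** Leave-One-Out Algorithm

> Choose $\alpha\in(1,2)$ and $\mathbf x^0$. For $t=0,1,\dots$:
>
> 1. Every agent $k$ computes $\mathbf z_k^t$ by (1) with parameter $\alpha$.
> 2. Every agent $i$ collects $z_{il}^t$ from all $l\in\mathcal H_i$, and returns to each $k\in\mathcal H_i$ the value
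> $$x_{ik}^{t+1}=\begin{cases}\frac1{h_i-1}\sum_{l\in\mathcal H_i\setminus\{k\}}z_{il}^t,& h_i\ge3,\\[2pt] \frac14z_{ik}^t+\frac34z_{il}^t,&h_i=2,\ \mathcal H_i=\{k,l\},\\[2pt] z_{ik}^t,&h_i=1.\end{cases}$$

*Theorem 2:* Let $\Delta\ge3$ and $\alpha\in(1,2)$. Under Assumption 2,
$$c\le\frac{\alpha\Delta}{\Delta-\alpha}.$$
Algorithm 1 satisfies Assumption 2 with $\nu=1/2$ and attains equality. Equality requires $W_i=(\mathbf 1\mathbf 1^\top-I)/(\Delta-1)$ for every $i$ with $h_i=\Delta$.

### B. Time-Varying and Adaptive Weights

For $\Delta\ge3$ and $0<\gamma\le1/6$, let $r$ be the larger root of
$$(\Delta-1)r+\frac1r=\Delta(1-2\gamma^2).\tag{6}$$
The right-hand side lies strictly between $2\sqrt{\Delta-1}$ and $\Delta$, so $r$ is real and belongs to $(0,1)$. Expanding at $r=1$ gives
$$r=1-\frac{2\Delta}{\Delta-2}\gamma^2+O(\gamma^4).\tag{7}$$

*Theorem 3:* Fix a dependency graph with $\Delta\ge3$, an agent $i$ with $h_i=\Delta$, a number $\gamma\in(0,1/6]$ and a horizon $T\ge1$. There is a $\gamma$-regular instance of linear equations, with $n_i$ depending on $T$ and with $\mathbf x^0\in\mathcal A_2$, on which every schedule satisfies
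$$d_{\mathcal S}(\mathbf x^t)\ge r^{\,t}\,d_{\mathcal S}(\mathbf x^0),\qquad 0\le t\le T.\tag{8}$$
If the matrices $W_i^s$ are doubly stochastic, the exponent $t$ can be replaced by $\frac1{2\Delta}\sum_{s<t}\sum_{k\in\mathcal H_i}\alpha_k^s$.

The instance is fixed before the schedule. Hence (8) also covers weights that are random, depend on the iterates, or are computed from all the private constraints. The refined exponent is at most $1/\Delta$ times the number of projections performed by the holders of $x_i$, so it also bounds the work of the asynchronous algorithms of [1].

Together, Theorems 1–3 solve Problem 1.

*Corollary 1:* On every dependency graph with $\Delta\ge3$,
$$\lim_{\gamma\to0}\frac{1-\rho^*(\gamma)}{\gamma^2}=\frac{2\Delta}{\Delta-2}.$$
The speed coefficient of Algorithm 1 tends to this value as $\alpha\to2$.

*Remark 1:* The obstruction is the sign of the weights. For $W_i=(1-\beta)I+\beta\mathbf 1\mathbf 1^\top/h_i$, step (2) is the $\beta$-relaxed projection onto $\mathcal A_2$. On linear equations whose Friedrichs angle has sine $\gamma$, the choice $\alpha=\beta=2/(1+\gamma)$ gives the rate $(1-\gamma)/(1+\gamma)$ [5]. For $h_i\ge2$, however, this matrix is nonnegative only if $\beta\le h_i/(h_i-1)$. The accelerated choice is thus a schedule when $\Delta=2$, and Theorem 3 shows that no schedule can replace it when $\Delta\ge3$.

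The same construction limits centralized methods with unlimited memory.

*Corollary 2:* Let $\Delta\ge3$, $\gamma\in(0,1/6]$ and $T\ge1$. There are subspaces $\mathcal L_1,\dots,\mathcal L_\Delta$ of a Euclidean space satisfying
$$\frac1\Delta\sum_k d_{\mathcal L_k}(\xi)^2\ge\gamma^2\|\xi\|^2\quad\text{for all }\xi,\tag{9}$$
and a unit vector $\xi^0$, with the following property. Every vector built from $\xi^0$ by convex combinations and relaxed projections onto the $\mathcal L_k$, with parameters in $[0,2]$ and projections nested at most $t\le T$ deep, has norm at least $r^t$.

This class contains relaxed projections in any order, string averaging without extrapolation, and the cyclic Douglas–Rachford scheme [17].

### C. Sparse Networks With Planar Variables

The dimension used in Theorem 3 grows exponentially with $T$. If the schedule does not depend on the constraints, a large network can take the place of a large dimension.

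*Theorem 4:* For each $\Delta\ge3$ there are $C,\gamma_0>0$ such that, for every $\gamma\le\gamma_0$ and $T\ge1$, some dependency graph has the following properties.

(a) It has $\max_ih_i=\Delta$, and each agent has at most two in-neighbors.

(b) For every schedule and every $t\le T$, some $\gamma$-regular instance of linear equations with all $n_i=2$ satisfies
$$d_{\mathcal S}(\mathbf x^t)\ge\frac12\Big(1-\frac{2\Delta}{\Delta-2}\gamma^2-C\gamma^3\Big)^t d_{\mathcal S}(\mathbf x^0).$$

## V. Proofs

### A. Rate of Constant Weights

Let Assumption 2 hold, and write (2) as $\mathbf x^{t+1}=Q\mathbf z^t$. The map $Q$ fixes $\mathcal A_2$ pointwise and maps $\mathcal A_2^\perp$ into itself with norm at most $\nu$. A superscript $\perp$ denotes the component in $\mathcal A_2^\perp$. Put $a=(2-\alpha)/\alpha$. In this subsection, $C$ denotes constants that depend only on $\alpha$ and $\nu$.

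*Lemma 1:* For $\mathbf w\in\mathcal A_2^\perp$,
$$a\|(I-Q)\mathbf w\|^2+\|\mathbf w\|^2-\|Q\mathbf w\|^2\ge\frac{2c}{\alpha^2}\|(I+\sigma Q)\mathbf w\|^2.\tag{10}$$
Moreover, $\alpha^2(1-\nu^2)/8\le c\le4/(1-\nu)$.

*Proof:* Since $1+a=2/\alpha$ and $1-a=2\sigma/\alpha$, the left-hand side equals
$$\frac2\alpha\big\langle(I-Q)\mathbf w,(I+\sigma Q)\mathbf w\big\rangle.$$
Applying (4) to $(I+\sigma Q)\mathbf w$, separately for each coordinate of each variable, gives (10). Equality holds for some $\mathbf w\ne0$. The left-hand side is at least $(1-\nu^2)\|\mathbf w\|^2$, while $\|(I+\sigma Q)\mathbf w\|\le2\|\mathbf w\|$, and this gives the lower bound on $c$. The upper bound follows by taking norms in (4). ■

*Proof of Theorem 1(a):* Define
$$\mathbf p^t=P_{\mathcal A_1}(\mathbf x^t),\quad \mathbf g^t=\mathbf x^t-\mathbf z^t,\quad \mathbf w^t=(\mathbf z^t)^\perp,\quad E_t=d_{\mathcal S}(\mathbf x^t)^2,$$
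$$D_t=a\|\mathbf g^t\|^2+\|\mathbf w^t\|^2-\|Q\mathbf w^t\|^2.$$
For $\mathbf y\in\mathcal S$, the relaxed projection satisfies $\|\mathbf z^t-\mathbf y\|^2\le\|\mathbf x^t-\mathbf y\|^2-a\|\mathbf g^t\|^2$ [15]. Since $Q$ changes only the component in $\mathcal A_2^\perp$,
$$\|\mathbf x^{t+1}-\mathbf y\|^2\le\|\mathbf x^t-\mathbf y\|^2-D_t,\qquad E_{t+1}\le E_t-D_t.\tag{11}$$
The vectors $\mathbf g^t$ and $\mathbf w^t$ have norm at most $C\sqrt{D_t}$. So do $\mathbf p^t-\mathbf x^t=-\mathbf g^t/\alpha$ and $\mathbf x^{t+1}-\mathbf x^t=(Q-I)\mathbf w^t-\mathbf g^t$.

Regularity will be applied to a time average of the projections. Fix $s\ge0$ and $L\ge1$. Let a bar denote the average over $t=s+1,\dots,s+L$, and put $D=D_s+\dots+D_{s+L}$. From $(\mathbf x^t)^\perp=Q\mathbf w^{t-1}$ we obtain
$$\bar{\mathbf x}^\perp=Q\bar{\mathbf w}+\mathbf e,\qquad \mathbf e=\frac{Q(\mathbf w^s-\mathbf w^{s+L})}{L},\qquad\|\mathbf e\|\le \frac{C\sqrt D}{L}.$$
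Since $\alpha\mathbf p^t=\mathbf z^t+\sigma\mathbf x^t$, it follows that
$$\alpha\bar{\mathbf p}^\perp=(I+\sigma Q)\bar{\mathbf w}+\sigma\mathbf e,\qquad \bar{\mathbf g}^\perp=(Q-I)\bar{\mathbf w}+\mathbf e.\tag{12}$$

The function $(\mathbf g,\mathbf w)\mapsto(a\|\mathbf g\|^2+\|\mathbf w\|^2-\|Q\mathbf w\|^2)^{1/2}$ is a norm on $\mathcal A_2^\perp\times\mathcal A_2^\perp$. By convexity of its square, its value at $(\bar{\mathbf g}^\perp,\bar{\mathbf w})$ is at most $\sqrt{D/L}$. Its value at $((Q-I)\bar{\mathbf w},\bar{\mathbf w})$ is therefore at most $\sqrt{D/L}+\sqrt a\|\mathbf e\|$. Lemma 1 and (12) give
$$\|\bar{\mathbf p}^\perp\|\le\sqrt{\frac{D}{2cL}}+\frac{C\sqrt D}{L}.\tag{13}$$

By convexity, $\bar{\mathbf p}\in\mathcal A_1$. By (11) and nonexpansiveness of projections, $\mathbf u=P_{\mathcal A_2}(\bar{\mathbf p})$ lies in the ball of Definition 1. Hence $\gamma d_{\mathcal S}(\mathbf u)\le\|\bar{\mathbf p}^\perp\|$. Also,
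$$\|\mathbf x^s-\bar{\mathbf p}\|\le C\sum_{t=s}^{s+L}\sqrt{D_t}\le C\sqrt{LD}.$$
For $\gamma\le1$, these estimates and (13) yield
$$\sqrt{E_s}\le C\sqrt{LD}+\Big(1+\frac1\gamma\Big)\|\bar{\mathbf p}^\perp\|\le\frac1\gamma\sqrt{\frac D{2cL}}\,\big(1+CL^{-1/2}+C\gamma L\big).$$

Take $L=\lceil\gamma^{-2/3}\rceil$. Then $D\ge2(L+1)\zeta E_s$ with $\zeta=c\gamma^2-C\gamma^{7/3}$. For small $\gamma$ we have $0<L\zeta\le1/2$. By (11) and Bernoulli's inequality,
$$E_{s+L+1}\le(1-\zeta)^{2(L+1)}E_s.$$
As $E_t$ is nonincreasing, $\sqrt{E_t}\le(1-\zeta)^{t-L}\sqrt{E_0}\le2(1-\zeta)^t\sqrt{E_0}$.

Finally, (11) with $\mathbf y=P_{\mathcal S}(\mathbf x^t)$ gives $\|\mathbf x^{t'}-\mathbf x^t\|\le2\sqrt{E_t}$ for all $t'\ge t$. The iterates therefore converge to a point of $\mathcal S$, with the stated bound. ■

*Proof of Theorem 1(b):* Only a lower bound on $\rho(\gamma)$ is needed. Choose $i$ with $c(W_i,\alpha)=c$, and write $W=W_i$ and $h=h_i$. Let $v$ be a minimizer in (4), rescaled so that $\|v\|^2=h$.

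Take $n_i=2$. Holder $k$ requires its copy of $x_i$ to lie on the line through the origin at angle $\varepsilon v_k$. All other variables are unconstrained and start at zero. Inequality (3) holds with $\gamma^2$ equal to the least eigenvalue of the mean of the projectors onto the normals of these lines, namely
$$\gamma^2=\frac12\Big(1-\Big|\frac1h\sum_k\exp(2\jmath\varepsilon v_k)\Big|\Big)=\varepsilon^2+O(\varepsilon^4).$$
By continuity, every small $\gamma>0$ arises in this way.

Let $\xi,\eta\in\mathbb R^h$ collect the first and second coordinates of the copies, and put $V=\operatorname{diag}(v)$. One round multiplies $(\xi,\eta)$ by
$$\begin{bmatrix}W-\alpha\varepsilon^2WV^2&\alpha\varepsilon WV\\ \alpha\varepsilon WV&-\sigma W+\alpha\varepsilon^2WV^2\end{bmatrix}+O(\varepsilon^3).$$
At $\varepsilon=0$ the eigenvalue 1 is simple, with eigenvector $(\mathbf 1,0)$. It continues analytically to a real eigenvalue $\lambda$, with an eigenvector normalized by $\mathbf 1^\top\xi=h$.

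The second block row gives $\eta=\alpha\varepsilon(I+\sigma W)^{-1}Wv+O(\varepsilon^2)$. Multiplying the first block row by $\mathbf 1^\top$ then gives
$$\lambda h=h-\alpha\varepsilon^2v^\top\big[I-\alpha(I+\sigma W)^{-1}W\big]v+O(\varepsilon^3).$$
The bracket equals $(I-W)(I+\sigma W)^{-1}$, so $\lambda=1-c\gamma^2+O(\gamma^3)$. Every solution has $x_i=0$. Starting at the eigenvector therefore gives $d_{\mathcal S}(\mathbf x^t)=\lambda^td_{\mathcal S}(\mathbf x^0)$, and $\rho(\gamma)\ge\lambda$. ■

### B. Optimal Constant Weights

*Proof of Theorem 2:* For $h_i\ge2$, the matrix of Algorithm 1 acts on $\mathbf 1^\perp$ as $-1/(h-1)$, where $h=\max(3,h_i)$. Hence $\nu=1/2$ is admissible, and (5) gives the coefficient $\alpha h/(h-\alpha)$. This decreases in $h$, so $c=\alpha\Delta/(\Delta-\alpha)$.

Now let $W$ be doubly stochastic of size $\Delta$, and suppose $c(W,\alpha)\ge\alpha\Delta/(\Delta-\alpha)$. It suffices to show that $W$ is the leave-one-out matrix.

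Restrict all operators to $\mathbf 1^\perp$ and put $K=I+(\Delta-1)W$. Then
$$\Delta(I+\sigma W)-(\Delta-\alpha)(I-W)=\alpha K,$$
$$(\Delta-1)(I+\sigma W)=(\Delta-\alpha)I+\sigma K.$$
Applying (4) to $(I+\sigma W)w$ and using the first identity gives $\langle Kw,(I+\sigma W)w\rangle\le0$. By the second identity,
$$(\Delta-\alpha)\langle Kw,w\rangle+\sigma\|Kw\|^2\le0\qquad\text{for all }w\perp\mathbf 1.$$
Sum this over an orthonormal basis of $\mathbf 1^\perp$. The trace of $K$ on that space is $(\Delta-1)\sum_k[W]_{kk}\ge0$. Since $\sigma>0$, we get $K=0$, that is, $W=(\mathbf 1\mathbf 1^\top-I)/(\Delta-1)$. ■

### C. Lower Bound for All Schedules

Consider words in an alphabet of $\Delta$ letters. A word is *reduced* if no two adjacent letters coincide. Take a Euclidean space with an orthonormal basis $\{\delta_v\}$ indexed by the reduced words of length $|v|\le T$, including the empty word $\varnothing$. Put $q=\Delta-1$ and $b=\sqrt{1-r^2}$.

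For each letter $k$, define an operator $R_k$ by
$$R_k\delta_\varnothing=r\delta_\varnothing+b\delta_k,\qquad R_k\delta_k=b\delta_\varnothing-r\delta_k,$$
together with the following rules for each nonempty reduced word $v$ that does not begin with $k$:

- if $|v|<T$, then $R_k$ exchanges $\delta_v$ and $\delta_{kv}$;
- if $|v|=T$, then $R_k\delta_v=-\delta_v$.

Every basis vector is covered exactly once, and $R_k$ is symmetric and orthogonal. It is thus the reflection in its fixed subspace $\mathcal L_k$, and $P_{\mathcal L_k}=(I+R_k)/2$. This is a finite truncation of the construction in [14], adapted to generators of order two. For a word $\omega=k_1\cdots k_\ell$, write $R_\omega=R_{k_1}\cdots R_{k_\ell}$.

*Lemma 2:* (a) The subspaces $\mathcal L_k$ satisfy (9).

(b) Every word $\omega$ with $|\omega|\le T$, reduced or not, satisfies $\langle\delta_\varnothing,R_\omega\delta_\varnothing\rangle\ge r^{|\omega|}$.

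*Proof:* (a) The matrix $M=\sum_kR_k$ is symmetric and has nonnegative off-diagonal entries. Define a positive vector $f$ by
$$f_\varnothing=\Delta r/b,\qquad f_v=(qr)^{1-|v|}\quad(v\ne\varnothing).$$
At the empty word,
$$(Mf)_\varnothing=\Delta rf_\varnothing+\Delta b=(qr+1/r)f_\varnothing.$$
Now let $v$ begin with $k$. The operator $R_k$ contributes $qrf_v$ to $(Mf)_v$. For $|v|\ge2$ this is immediate, and for $|v|=1$ it reads $bf_\varnothing-r=qr$. The other $q$ operators together contribute $f_v/r$ if $|v|<T$, and a negative amount if $|v|=T$. By (6), $Mf\le\Delta(1-2\gamma^2)f$ entrywise.

Applying $2\xi_u\xi_v\le\xi_u^2f_v/f_u+\xi_v^2f_u/f_v$ to the off-diagonal terms gives
$$\xi^\top M\xi\le\sum_v\xi_v^2\frac{(Mf)_v}{f_v}\le\Delta(1-2\gamma^2)\|\xi\|^2.$$
Since $\sum_kd_{\mathcal L_k}(\xi)^2=\frac12\xi^\top(\Delta I-M)\xi$, inequality (9) follows.

(b) As $R_k^2=I$ and $r<1$, it suffices to treat reduced words. For a reduced word $\omega=k_1\cdots k_\ell$ with $\ell\le T$, we claim that
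$$R_\omega\delta_\varnothing=r^\ell\delta_\varnothing+b\sum_{j=1}^\ell r^{\ell-j}\delta_{k_1\cdots k_j}.$$
This is clear for $\ell=0$. If $\ell<T$ and $k\omega$ is reduced, then $R_k$ sends $r^\ell\delta_\varnothing$ to $r^{\ell+1}\delta_\varnothing+br^\ell\delta_k$ and prefixes $k$ to every word in the sum. This proves the claim by induction. The coefficient of $\delta_\varnothing$ is $r^\ell$, which is Haagerup's function [13]. ■

*Proof of Theorem 3:* Use $\mathcal H_i$ as the alphabet. Holder $k$ requires $x_{ik}\in\mathcal L_k$, and every copy of $x_i$ starts at $\delta_\varnothing$. All other variables are unconstrained and start at zero. By Lemma 2(a), $\mathcal S$ consists of the consensus vectors with $x_i=0$, and (3) holds on all of $\mathcal A_2$.

Step (1) applies to $x_{ik}^t$ the convex combination
$$\big(1-\alpha_k^t/2\big)I+\big(\alpha_k^t/2\big)R_k,\tag{14}$$
and step (2) takes convex combinations of the results. By induction, each copy has the form $x_{ik}^t=\mathbb E[R_\omega\delta_\varnothing]$ for a random word $\omega$ of length at most $t$. The mean lengths $\ell_k^t$ of these words satisfy $\ell^0=0$ and
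$$\ell^{t+1}=W_i^t\big(\ell^t+\tfrac12(\alpha_k^t)_{k\in\mathcal H_i}\big).\tag{15}$$

Lemma 2(b) and Jensen's inequality give $\|x_{ik}^t\|\ge\mathbb E[r^{|\omega|}]\ge r^{\ell_k^t}$. Let $\bar\ell^t$ be the average of the $\ell_k^t$ over $k$. A second use of Jensen's inequality gives
$$\frac{d_{\mathcal S}(\mathbf x^t)}{d_{\mathcal S}(\mathbf x^0)}=\Big(\frac1\Delta\sum_{k\in\mathcal H_i}\|x_{ik}^t\|^2\Big)^{1/2}\ge r^{\bar\ell^t}.$$
Since $\bar\ell^t\le t$, this proves (8). For doubly stochastic matrices, averaging (15) shows that $\bar\ell^t$ equals the refined exponent. ■

*Proof of Corollary 1:* The horizon in Theorem 3 is arbitrary, so $\rho^*(\gamma)\ge r$. By (7), the upper limit of $(1-\rho^*(\gamma))/\gamma^2$ is at most $2\Delta/(\Delta-2)$. By Theorems 1 and 2, the lower limit is at least $\alpha\Delta/(\Delta-\alpha)$ for every $\alpha\in(1,2)$. Let $\alpha\to2$. ■

*Proof of Corollary 2:* Take $\xi^0=\delta_\varnothing$. By (14), every vector in question is a convex combination of vectors $R_\omega\delta_\varnothing$ with $|\omega|\le t$. Apply Lemma 2. ■

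### D. Lower Bound With Planar Variables

*Proof of Theorem 4:* In this proof, constants depend only on $\Delta$. Take a connected $\Delta$-regular graph with $n$ vertices, girth greater than $T$, and second smallest Laplacian eigenvalue at least $\kappa=\kappa(\Delta)>0$. Such graphs exist with $n$ arbitrarily large (see the Appendix).

*The network.* The agents are the edges. Every vertex set $U$ meets at least $\Delta|U|/2\ge|U|$ edges, so Hall's theorem assigns to each vertex $v$ a distinct incident edge. That edge owns a variable $x_v\in\mathbb R^2\cong\mathbb C$, whose holders are the $\Delta$ edges at $v$. Each remaining edge owns an unconstrained variable with no other holder, which plays no further role. This gives (a).

Orient the edges, and fix a small $\varphi>0$. Draw independent angles $\theta_e=\pm\varphi$ with equal probabilities. Agent $e=(u,v)$ receives the constraint
$$x_v=\exp(\jmath\theta_e)\,x_u.$$
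All copies of the vertex variables start at 1.

*Slow decay.* The reflection in the constraint of $e$ exchanges the two copies held by $e$ and multiplies them by $\exp(\pm\jmath\theta_e)$, with the sign given by the direction of travel. As in (14), each copy at time $t$ is a convex combination of numbers $\exp(\jmath\sum\pm\theta_e)$, where each sum runs along a walk of length at most $t$. The coefficients depend on the schedule but not on $\theta$.

For $t\le T$, the edges of such a walk form a tree. After cancellation, the sum runs over at most $t$ distinct edges, so its exponential has a real expectation of at least $\cos^t\varphi$. Let $Y_t$ be the mean real part of the $\Delta n$ copies. Then
$$|Y_t|\le1,\qquad\mathbb E\,Y_t\ge\cos^t\varphi.\tag{16}$$

*Regularity.* For $\xi\in\mathbb C^n$ and $e=(u,v)$, put
$$(B\xi)_e=\xi_v-\xi_u,\qquad(B_\theta\xi)_e=\xi_v-\exp(\jmath\theta_e)\xi_u.$$
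A consensus vector $\mathbf u$ with vertex values $\xi$ satisfies
$$d_{\mathcal A_1}(\mathbf u)^2=\tfrac12\|B_\theta\xi\|^2,\qquad d_{\mathcal S}(\mathbf u)^2\le\Delta\|\xi\|^2.\tag{17}$$

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $B$. It is a real matrix of rank $p=(\Delta-2)n/2+1$. The random variable $\|\Pi\theta\|^2$ has mean $\varphi^2p$ and variance $2\varphi^4\sum_{e\ne e'}[\Pi]_{ee'}^2\le2\varphi^4p$. By Chebyshev's inequality, the event
$$\mathcal E=\Big\{\|\Pi\theta\|\ge(1-\varphi)\,\varphi\sqrt{(\Delta-2)n/2}\Big\}$$
has probability tending to 1 as $n\to\infty$.

We claim that on $\mathcal E$ every unit vector $\xi$ satisfies
$$\|B_\theta\xi\|\ge(1-C\varphi)\,\varphi\sqrt{(\Delta-2)/2}.\tag{18}$$
We may assume $\|B_\theta\xi\|\le\varphi\sqrt\Delta$. Write $\xi=\mu\mathbf 1+y$ with $y\perp\mathbf 1$. Since $\|B_\theta-B\|\le\varphi\sqrt\Delta$, we have
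$$\sqrt\kappa\,\|y\|\le\|B\xi\|\le2\varphi\sqrt\Delta.$$
Thus $\|y\|\le C\varphi$ and $1-C\varphi\le|\mu|\sqrt n\le1$. Using $|1-\exp(\jmath\theta_e)+\jmath\theta_e|\le\varphi^2/2$, we get
$$\|B_\theta\xi-By+\jmath\mu\theta\|\le\|(B_\theta-B)y\|+\tfrac12|\mu|\varphi^2\sqrt{\Delta n/2}\le C\varphi^2.$$
Applying $\Pi$ gives $\|B_\theta\xi\|\ge|\mu|\,\|\Pi\theta\|-C\varphi^2$, and (18) follows.

*Choice of parameters.* Take
$$\varphi=2\gamma\sqrt{\Delta/(\Delta-2)}\,(1+C'\gamma)$$
with $C'$ sufficiently large. For small $\gamma$, (17) and (18) show that every $\theta\in\mathcal E$ gives a $\gamma$-regular instance in which all solutions have zero vertex variables. Hence $d_{\mathcal S}(\mathbf x^t)/d_{\mathcal S}(\mathbf x^0)\ge Y_t$ on $\mathcal E$.

Choose $n$ so large that $\mathcal E$ fails with probability at most $\frac12\cos^T\varphi$. This choice does not depend on the schedule. By (16), some $\theta\in\mathcal E$ has $Y_t\ge\frac12\cos^t\varphi$. Finally,
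$$\cos\varphi\ge1-\frac{\varphi^2}2\ge1-\frac{2\Delta}{\Delta-2}\gamma^2-C\gamma^3,$$
which proves (b). ■

## VI. Numerical Comparison

The dependency graph of [1, Example 4] has $(h_1,h_2,h_3)=(1,2,3)$. The matrices chosen for it in [1, Sec. VI] act on $\mathbf 1^\perp$ as $-0.8$ for agent 2 and $-0.44$ for agent 3. The table lists worst-case speed coefficients on this graph. They are computed from (5) and Corollary 1, and are not simulation results.

| Weights | $\alpha$ | Speed coefficient |
|---|---|---|
| Equal | 1.5 | 1.5 |
| Those of [1] | 1.5 | $36/13\approx2.77$ |
| Algorithm 1 | 1.5 | 3 |
| Equal | 1.9 | 1.9 |
| Algorithm 1 | 1.9 | $57/11\approx5.18$ |
| Limit over all schedules | any in $[0,2]$ | 6 |

The weights of [1] are thus within 8% of the best constant weights for their value of $\alpha$. Relative to equal weights with $\alpha$ near 2, the largest possible gain is a factor of 3 for $\Delta=3$, of 2 for $\Delta=4$, and of $1.25$ for $\Delta=10$.

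## VII. Conclusion And Future Works

For linearly regular problems with $\Delta\ge3$, the best worst-case rate of projection and nonnegative averaging has been determined to leading order as $\gamma\to0$. It depends on the dependency graph only through $\Delta$, and constant leave-one-out weights approach it. Time variation, asynchrony and knowledge of the constraints do not improve the leading coefficient.

Two questions remain open. One is the exact value of $\rho^*(\gamma)$ for fixed $\gamma$. The other is how much time-varying weights can gain when the variables have bounded dimension and the weights are tuned to the constraints, a case covered by neither Theorem 3 nor Theorem 4.

## Appendix: Regular Graphs of Large Girth

The girth of a graph is the length of its shortest cycle. Fix $\Delta\ge3$, and take a uniformly random simple $\Delta$-regular graph on an even number $n\to\infty$ of vertices. Two facts are used.

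- For every $\epsilon>0$, its second largest adjacency eigenvalue is at most $2\sqrt{\Delta-1}+\epsilon$ with probability tending to 1 [18].
- For fixed $T$, its numbers of cycles of lengths $3,\dots,T$ converge jointly to independent Poisson variables [19]. Its girth therefore exceeds $T$ with probability bounded away from zero.

For large $n$, both events hold together with positive probability. This gives the graphs of Section V-D, with $\kappa=(\Delta-2\sqrt{\Delta-1})/2$.

## References

[1] Y. Xiao, J. Liu, and J. Hu, "Distributed solutions to convex feasibility problems with coupling constraints." Presented in part at the 56th IEEE Conf. Decision and Control, 2017.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Automatic Control*, vol. 55, pp. 922–938, 2010.

[3] S. Reich and R. Zalas, "The optimal error bound for the method of simultaneous projections," arXiv:1704.00308, 2017.

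[4] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, "Optimal rates of linear convergence of relaxed alternating projections and generalized Douglas–Rachford methods for two subspaces," *Numerical Algorithms*, vol. 73, pp. 33–76, 2016.

[5] M. Fält and P. Giselsson, "Optimal convergence rates for generalized alternating projections," arXiv:1703.10547, 2017.

[6] L. Peng and W. Yin, "Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares," arXiv:2405.16020, 2024.

[7] Y. Bello-Cruz, "On the sharp linear convergence rate of the circumcentered-reflection method on subspaces," arXiv:2606.07888, 2026.

[8] M. N. Dao and H. M. Phan, "Linear convergence of projection algorithms," arXiv:1609.00341, 2016.

[9] M. Fält and P. Giselsson, "Generalized alternating projections on manifolds and convex sets," arXiv:2101.07286, 2021.

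[10] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, pp. 65–78, 2004.

[11] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," in *Proc. 31st ACM Symp. Theory of Computing*, 1999, pp. 275–281.

[12] N. Alon, I. Benjamini, E. Lubetzky, and S. Sodin, "Non-backtracking random walks mix faster," *Commun. Contemp. Math.*, vol. 9, pp. 585–603, 2007.

[13] U. Haagerup, "An example of a non nuclear C\*-algebra, which has the metric approximation property," *Invent. Math.*, vol. 50, pp. 279–293, 1979.

[14] T. Pytlik and R. Szwarc, "An analytic family of uniformly bounded representations of free groups," *Acta Math.*, vol. 157, pp. 287–309, 1986.

[15] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review*, vol. 38, pp. 367–426, 1996.

[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

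[17] J. M. Borwein and M. K. Tam, "A cyclic Douglas–Rachford iteration scheme," *J. Optim. Theory Appl.*, vol. 160, pp. 1–29, 2014.

[18] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, no. 910, 2008.

[19] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European J. Combin.*, vol. 1, pp. 311–316, 1980.
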